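# From Ratios to Factors: A Short Proof That Independently Controllable State Variables Are Identifiable

Claude

*Autonomous unpublished manuscript*

## Abstract

Rodriguez-Sanchez, Allen and Konidaris (2025) showed that an encoder recovers the independently controllable state variables when its factored energy model matches the dynamics and has sparse action effects. Their proof differentiates a likelihood-ratio identity, determines a Jacobian from a matrix equation, and then passes from local to global identifiability. We replace these stages with one application of the intermediate value theorem. With the appropriate latent coordinate held fixed, a true factor ranges over an interval on which its likelihood ratio is constant, so that interval is a point. The proof is global from the start, treats one factor at a time, and also applies to encoders that are only homeomorphisms.

## 1 Introduction

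Factored reinforcement learning needs state variables, but an agent often receives only images. Thomas et al. (2018) proposed looking for variables that the agent can control separately. Action-Controllable Factorization (ACF; Rodriguez-Sanchez et al., 2025) learns such variables by comparing the outcome of each action with the outcome of doing nothing. Its main theorem says that an exact, sparse solution recovers the true variables up to their order and an invertible change of each one.

The original proof works with derivatives, as is usual in this area (von Kügelgen et al., 2023; Wendong et al., 2023; Varıcı et al., 2024). It shows that the Jacobian between true and learned coordinates is a permutation matrix times a diagonal matrix. A second argument shows that the permutation is the same everywhere.

We work directly with the values of the likelihood ratio. This ratio is a function of one true coordinate, and it is also a function of one learned coordinate. Continuity is then enough to tie the two coordinates together.

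**Contributions** We prove the ACF identifiability theorem in three short steps, using only the cancellation in Equation (3) and one-variable calculus. The theorem is stated in Section 3 and the complete proof is in Appendix A. Appendix B, which that proof does not need, applies the same idea under weaker hypotheses.

## 2 Background

**Factored Dynamics** We use the setting of Rodriguez-Sanchez et al. (2025), whose arXiv preprint we call *the source*. States lie in $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_K\subseteq\mathbb R^K$, and the action set $A$ contains a no-op $a_0$. Write $\Psi(s,a)\subseteq[K]$ for the factors that $a$ affects in state $s$. The next state has density

$$
T(s'\mid s,a)=\prod_{i\in\Psi(s,a)}T_i(s_i'\mid s,a)\prod_{i\notin\Psi(s,a)}T_i(s_i'\mid s,a_0).\tag{1}
$$

**Observations and Encoders** An observation map $o:\mathcal S\to X$ is followed by an encoder $f:X\to Z$, where $Z=Z_1\times\dots\times Z_K\subseteq\mathbb R^K$. The product forms of $\mathcal S$ and $Z$ are standing assumptions of the source (its Sections 2 and 3.1). A diffeomorphism is a $C^1$ bijection with a $C^1$ inverse.

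## 3 Identifiability from Intermediate Values

Consider a shower with two knobs and a gauge that responds only to water temperature. The gauge may show the same reading at two different temperatures, but it never sticks over a whole range of them. Suppose the left knob alone determines the reading. Then the right knob cannot change the temperature, since turning it would sweep the temperature through a range while the gauge stood still. In our proof the knobs are learned coordinates, the temperature is a true factor, and the gauge is a likelihood ratio.

### 3.1 Problem Formulation

**Setting** For diffeomorphisms $o$ and $f$, put $h=f\circ o$ and $g=h^{-1}$. Thus $g_i(z)$ is the $i$th true factor of the state encoded as $z$. The encoded transitions have density

$$
T_Z(z'\mid z,a)=|\det J_g(z')|\;T\big(g(z')\mid g(z),a\big).\tag{2}
$$

**Identification** The map $h$ is a *factor-wise diffeomorphism* if there are a permutation $\pi$ of $[K]$ and diffeomorphisms $\gamma_i:Z_{\pi(i)}\to\mathcal S_i$ such that $g_i(z)=\gamma_i(z_{\pi(i)})$ for all $i$ and all $z\in Z$.

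**Energies** The learner models $T_Z$ with real-valued energies $E_j(z_j',a,z)$, differentiable in their first argument. For fixed $z$ and $a$, write

$$
\Delta E_j(z_j')=E_j(z_j',a,z)-E_j(z_j',a_0,z).
$$

### 3.2 Main Result

**The Ratio Identity** Suppose that $T_Z(z'\mid z,a)\propto\exp\sum_jE_j(z_j',a,z)$ on $Z$, which in particular makes the densities positive. Fix $(s,a)$ with $\Psi(s,a)=\{i\}$, let $z=h(s)$, and define

$$
r(t)=r_{s,a}(t)=\frac{T_i(t\mid s,a)}{T_i(t\mid s,a_0)}.
$$

Divide (2) for $a$ by (2) for $a_0$. The determinant cancels, and by (1) so does every factor but the $i$th. Hence, for a constant $C$,

$$
\log r\big(g_i(z')\big)=C+\sum_{j=1}^K\Delta E_j(z_j')\qquad\text{for all }z'\in Z.\tag{3}
$$

The source's proof starts from this identity too.

**Theorem 3.1 (Identifiability; Rodriguez-Sanchez et al., 2025, Theorem 3.1).** *Suppose that $f$ is a diffeomorphism and that:*

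1. *$\mathcal S$ is connected and $o$ is a diffeomorphism.*
2. ***(Independent controllability)*** *For each $i\in[K]$ there is a pair $(s,a)$ with $\Psi(s,a)=\{i\}$ and $r_{s,a}'(t)\ne0$ for almost every $t\in\mathcal S_i$.*
3. ***(Exact energies)*** *For all $z$ and $a$, $\;T_Z(z'\mid z,a)\propto\exp\sum_jE_j(z_j',a,z)$ on $Z$.*
4. ***(Sparsity)*** *For all $z$, $a$ and $z'$, at most one index $j$ has $(\Delta E_j)'(z_j')\neq0$.*

*Then $h=f\circ o$ is a factor-wise diffeomorphism.*

The proof is in Appendix A. Our statement writes out what the source leaves informal, as follows.

- Condition 2 asks for one context and one action per factor, as does the sentence introducing the source's theorem. That the action affects only this factor is assumed in the source's proof, through its map $\rho$ from actions to factors. Section 4 shows that this assumption cannot be dropped.
- Condition 3 is the source's energy parameterization at an exact fit. We use it only through (3).
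- Condition 4 is taken pointwise, so the active index may depend on $z$, $a$ and $z'$.

## 4 Evaluation

**Comparison with the Source** Both proofs begin at (3). They continue as follows.

| Task | Source | This paper |
|---|---|---|
| Tie each factor to one latent | Chain rule, two $K\times K$ score matrices, and a rank and support argument | Intermediate value theorem (Step 2) |
| Use the same latent everywhere | A separate proposition, using continuity of the Jacobian and connectedness | Only one term in (3) varies (Step 1) |
| Obtain a permutation | The Jacobian is invertible | $g$ is injective (Step 3) |
| Handle points where $r'=0$ | Left implicit; needs a limiting argument | Not a special case |
| Pass from the Jacobian to the map | Left implicit; needs integration | Not needed |

**Comparison with Other Proofs** The shortest earlier route we know avoids matrices, in the manner of von Kügelgen et al. (2023) and Wendong et al. (2023). Applied here, it still needs our Steps 1 and 3. Between them, it differentiates (3) to get $r'(g_i)\,\partial_kg_i=0$ for each inactive coordinate $k$. It then shows that the points with $r'(g_i)\ne0$ are dense, extends $\partial_kg_i=0$ by continuity, and integrates. Step 2 replaces these four operations with the fact that a continuous real function maps a convex set onto an interval. It uses no derivative of $g$, which is why Proposition B.3 follows as well.

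**Ablation** It is not enough that each factor be affected by some action. Let $\mathcal S=X=Z=\mathbb R^2$ and let $o$ be the identity. From every state, let the next state have law $\mathcal N(0,I)$ under $a_0$ and $\mathcal N((1,\pm1),I)$ under $a_\pm$. Every factor ratio is $e^{\pm t-1/2}$, whose derivative never vanishes. Take

$$
f(s)=\tfrac1{\sqrt2}(s_1+s_2,\;s_1-s_2).
$$

The encoded laws are Gaussian with identity covariance and means $0$, $(\sqrt2,0)$ and $(0,\sqrt2)$. Conditions 1, 3 and 4 therefore hold, yet $h$ mixes the factors. Only the requirement $\Psi(s,a)=\{i\}$ fails.

## 5 Related Works

**Ratios and Sparsity** The theorem and the identity (3) are due to Rodriguez-Sanchez et al. (2025). Cancelling the Jacobian and the unchanged mechanisms in a density ratio is an older device (von Kügelgen et al., 2023; Wendong et al., 2023). Varıcı et al. (2024) use its differential form, the score difference. The derivative requirement in Condition 2 is the *interventional discrepancy* assumption of Wendong et al. (2023). Identifiability from sparse action effects was developed by Lachapelle et al. (2022, 2024).

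**Slices and Level Sets** Lachapelle et al. (2023) and Brady et al. (2024) observe that a diagonal Jacobian on a connected domain need not give a globally factor-wise map. Brady et al. (2024) and Matthes et al. (2025) close this gap with connectedness conditions on coordinate slices, after establishing local disentanglement. We also use connected slices, but apply them directly to the ratio and omit the local stage.

Barin-Pacela et al. (2024) identify quantized factors by following parallel families of axis-aligned hyperplanes through a diffeomorphism. Proposition B.1 uses similar geometry. Cao et al. (2026) compare level sets of functions built from density ratios in order to recover a causal order. Our contribution is the short route from (3) to the theorem.

## 6 Conclusion

Identifiability of independently controllable factors follows from a ratio identity and the intermediate value theorem. The first two steps of the proof concern a single factor. So when only some factors satisfy Condition 2, each of those is still a function of a single latent. We assume sparsity, as the source does, and do not address its conjecture that the ACF loss promotes sparse solutions.

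## Appendix A: Theoretical Results

**Definition A.1 (Slice).** A *$j$-slice* is a set $\{z'\in Z: z_j'=c\}$ with $c\in Z_j$.

Since $Z=h(\mathcal S)$ is connected and carries a density, each $Z_j$ is an interval with more than one point. In particular, slices are convex.

**Proof of Theorem 3.1.** Fix $i$, take the pair $(s,a)$ from Condition 2, and consider the identity (3).

*Step 1: the ratio depends on one latent.* At most one $\Delta E_j$ is nonconstant. Otherwise we could find $j\ne k$, $p\in Z_j$ and $q\in Z_k$ with $(\Delta E_j)'(p)\neq0$ and $(\Delta E_k)'(q)\ne0$, and a point with $z_j'=p$ and $z_k'=q$ would violate Condition 4. So there is an index $\pi(i)$ such that $r\circ g_i$ is constant on every $\pi(i)$-slice.

*Step 2: so does the factor.* Let $H$ be a $\pi(i)$-slice. By the intermediate value theorem $g_i(H)$ is an interval, and by Step 1 the function $r$ is constant on it. Since $r'\ne0$ almost everywhere, this interval is a point. Hence $g_i(z')=\gamma_i(z'_{\pi(i)})$ on all of $Z$, for some $\gamma_i:Z_{\pi(i)}\to\mathcal S_i$.

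*Step 3: every latent is used once.* Do this for every $i$. The injective map $g$ cannot ignore a coordinate, so $\pi:[K]\to[K]$ is onto and hence a permutation. Up to this permutation, the bijection $g$ is the product of the maps $\gamma_i$, so each $\gamma_i$ is a bijection. Finally, $\gamma_i$ and $\gamma_i^{-1}$ are $C^1$, being the restrictions of $g_i$ and $h_{\pi(i)}$ to coordinate lines. $\qquad\blacksquare$

## Appendix B: Extended Results

One could read the source's hypotheses more weakly, by letting the context vary with the next state or by dropping the product form of the domains. The first two propositions cover these readings. The third removes smoothness.

**Proposition B.1 (Varying Contexts).** *Let $D_i$ be the set of $t\in\mathcal S_i$ such that $r_{s,a}'(t)\ne0$ for some pair $(s,a)$ with $\Psi(s,a)=\{i\}$. Theorem 3.1 remains true if Condition 2 is weakened to: each $D_i$ is dense in $\mathcal S_i$.*

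*Proof.* Fix $i$, and call a slice *flat* if $g_i$ is constant on it. By Step 3, it suffices to find $j$ such that all $j$-slices are flat. We may assume that $g_i$ is nonconstant.

Suppose $g_i(z')=t\in D_i$, and choose a corresponding pair $(s,a)$. Step 1 gives a slice through $z'$ whose image under $g_i$ is an interval on which $r_{s,a}$ is constant. Since $r_{s,a}'(t)\ne0$, this interval is $\{t\}$. Thus every point of $g_i^{-1}(D_i)$ lies on a flat slice.

The range of $g_i$ is a nondegenerate interval, so it contains two points of $D_i$. This gives two flat slices with different values. They are disjoint, and slices in different directions intersect, so both are $j$-slices for the same $j$. A slice in any other direction meets both and so is not flat.

If a $j$-slice $H$ were not flat, the interval $g_i(H)$ would meet $D_i$. Some point of $H$ would then lie on a flat slice, which could only be $H$ itself, a contradiction. $\qquad\blacksquare$

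**Proposition B.2 (Non-Product Domains).** *Let $g:Z\to\mathcal S$ be a diffeomorphism between connected open subsets of $\mathbb R^K$, and let $\mathcal S_i$ be the $i$th projection of $\mathcal S$. Assume the identity (3), Condition 4, and either Condition 2 or its weakening in Proposition B.1. Then there is a single permutation $\pi$ such that, on every open box in $Z$, each $g_i$ is an injective function of $z'_{\pi(i)}$ alone.*

In particular, the Jacobian is a fixed permutation matrix times a diagonal matrix. This is what the source's global proposition establishes.

*Proof.* On an open box $B\subseteq Z$, apply Steps 1 and 2, or the argument of Proposition B.1. Each $g_i$ is then a function of one coordinate $\pi_B(i)$. Injectivity of $g$ makes $\pi_B$ a permutation and makes these functions injective. Two overlapping boxes have the same permutation, because $\pi_B(i)$ is the only coordinate on which $g_i$ depends in the overlap. As $Z$ is connected, all the $\pi_B$ agree. $\qquad\blacksquare$

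**Proposition B.3 (Continuous Encoders).** *Let $\mathcal S$ and $Z$ be products of nondegenerate intervals, and let $h$ be a homeomorphism. Suppose that the encoded transition laws have densities as in Condition 3. For each $i$, suppose that some $(s,a)$ with $\Psi(s,a)=\{i\}$ satisfies the following:*

- *$T_i(\cdot\mid s,a)=r\,T_i(\cdot\mid s,a_0)$, where $r$ is continuous and is constant on no nondegenerate interval.*
- *The functions $\Delta E_j$ are continuous, and at most one of them is nonconstant.*

*Then $h$ is a factor-wise homeomorphism.*

*Proof.* By (1), the law of $s'$ under $a$ is its law under $a_0$ reweighted by $r(s_i')$. So the law of $z'=h(s')$ under $a$ is its law under $a_0$ reweighted by $r(g_i(z'))$. Comparing densities gives

$$
r(g_i(z'))=\exp\Big(C+\sum_j\Delta E_j(z_j')\Big)
$$

almost everywhere, and hence everywhere by continuity. Since at most one summand is nonconstant, this is the conclusion of Step 1. Steps 2 and 3 now apply with "continuous" in place of "$C^1$". $\qquad\blacksquare$
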